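# Optimal equivocation from a seed of constant length in the presence of a quantum attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much public randomness privacy amplification needs when the attacker is quantum and the criterion is the equivocation rate. For every $\varepsilon>0$ and all sufficiently large $n$, we construct an explicit ensemble of linear hash functions on $n$ bits whose seed has $\mathrm{poly}(1/\varepsilon)$ bits. This length depends neither on $n$ nor on the attacker's dimension. For every classical–quantum state independent of the seed, and every key length, the average equivocation is within $\varepsilon n$ of that of the best function for that state. We deduce quantum-proof condensers with a constant seed, seedless hashing of a bounded number of i.i.d. blocks, and decoupling by a constant number of Clifford unitaries. All of these results allow a loss of $\varepsilon$ per input bit or qubit.

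## 1 Introduction

Privacy amplification turns a partly known string into a shorter and more secret one by means of a randomly chosen hash function. It was developed for classical attackers in [1, 2] and for quantum attackers in [3]. Hayashi [4] bounded the information that universal$_2$ hashing leaks to a quantum attacker at every key length, including lengths above the conditional entropy. From this bound he obtained the quantum version of Wyner's equivocation rate [5].

These protocols consume a seed, the public random number that selects the function. A universal$_2$ ensemble that shortens its input needs a seed at least as long as the key. Quantum-proof extractors need much less [6, 7, 8]. However, an extractor for $n$-bit sources of min-entropy $k$ needs about $\log(n-k)$ seed bits, even without side information [9]. No extractor can therefore give a seed length independent of $n$ at a fixed entropy rate below one.

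This lower bound does not apply to the equivocation rate. For classical attackers, condensers with a seed of constant length are known [10, 11, 12, 13]. Their proofs apply additive combinatorics to the distribution of the string, so side information is handled by fixing its value. A quantum state has no value to fix. Moreover, security against classical attackers does not in general imply security against quantum ones [15, 16].

In this paper, we prove that a seed of constant length suffices against every quantum attacker. For accuracy $\varepsilon$ and $n\ge \mathrm{poly}(1/\varepsilon)$, our ensemble has a seed of $\mathrm{poly}(1/\varepsilon)$ bits, and each key bit is the parity of at most $\mathrm{poly}(1/\varepsilon)$ input bits. Its average equivocation is within $\varepsilon n$ of the maximum over all functions with the same output length, including nonlinear functions designed for the given state. We assume only that the seed is independent of the state. In particular, the state need not have a product form, and it may be chosen with full knowledge of the ensemble.

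The construction uses the monotone expanders of Bourgain and Yehudayoff [17]. Dvir and Shpilka [18] showed that monotone maps expand subspaces by following the leading coordinates of vectors. We follow the conditional entropies of successive bits instead, in the spirit of Hochman's multiscale method [19]. This reduces the problem to pairs of bits, where the universal recovery map of [20] is accurate. The new step is to extract from that map one predictor for each input bit, and to apply expander mixing to the error operators of these predictors. The operators need not commute, and the attacker's system is never replaced by a classical variable.

We also use three known devices: conditioning on random coordinates to remove correlations [21, 22], Nayak's bitwise use of Fano's inequality [23], and repeated extraction [24].

Section 2 introduces the information quantities. Section 3 gives the construction and the main theorem, and Section 4 compares it with existing methods. Section 5 removes the seed for i.i.d. blocks, and Section 6 treats quantum inputs. Theorems 1 and 3 are proved in the appendices.

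## 2 Information quantities

All systems are finite dimensional, and logarithms have base 2. We write $\pi$ for a completely mixed state and $[b]=\{1,\dots,b\}$. Let $A$ take values in $\mathbb F_2^n$, and let

$$\rho=\sum_a |a\rangle\langle a|\otimes\rho_a,\qquad \rho_E=\sum_a\rho_a ,$$

where $\operatorname{Tr}\rho_a$ is the probability of $a$. Functions of $A$ are regarded as further classical registers. We use the von Neumann conditional entropy $H(\cdot|\cdot)$, the conditional mutual information $I(\cdot:\cdot|\cdot)$, and the relative entropy $D(\cdot\|\cdot)$. Following [4], the leaked information of a $k$-bit key $K$ is

$$I'(K:E):=D(\rho_{KE}\|\pi_K\otimes\rho_E)=k-H(K|E).$$

We also need

$$
\begin{aligned}
H_{1+s}(A|E)&:=-\tfrac1s\log\operatorname{Tr}\rho^{1+s}(I\otimes\rho_E)^{-s}\qquad(0<s\le1),\\
H_{\min}(A|E)&:=\max\{h:\ \rho\le2^{-h}I\otimes\sigma\text{ for some state }\sigma\}.
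\end{aligned}
$$

Our benchmark is the best equivocation at key length $k$:

$$H^{\rm opt}_k(A|E):=\max_{f:\mathbb F_2^n\to\mathbb F_2^k}H(f(A)|E).$$

To evaluate it, put

$$\beta(\ell):=\operatorname{Tr}\big(\rho-2^{-\ell}I\otimes\rho_E\big)_+,\qquad \Phi(k):=\int_0^k\big(1-\beta(\ell)\big)\,d\ell .$$

Recall that $\operatorname{Tr}X_+=\max_{0\le T\le I}\operatorname{Tr}XT$. The function $\beta$ is nondecreasing, takes values in $[0,1]$, and vanishes for $\ell\le0$. It plays the role of the probability that Eve lacks fewer than $\ell$ bits.

For states $\tau,\omega$, Frenkel's formula [25], in the form given in [26], reads

$$D(\tau\|\omega)=\log e\int_1^\infty\Big(\frac{\operatorname{Tr}(\tau-\gamma\omega)_+}{\gamma}+\frac{\operatorname{Tr}(\omega-\gamma\tau)_+}{\gamma^2}\Big)d\gamma .\tag{1}$$

The next two lemmas contain one-shot estimates of a familiar kind; see [27] for related bounds.

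**Lemma 1.** *Let $\tau$ be a classical–quantum state on $AF$, and let $\sigma$ be a state on $F$ whose support contains that of $\tau_F$. Then*

$$0\le D(\tau\|\pi_A\otimes\sigma)-\int_{-\infty}^n\operatorname{Tr}(\tau-2^{-\ell}I\otimes\sigma)_+\,d\ell\le\log e.\tag{2}$$

*In particular, $\Phi(n)-\log e\le H(A|E)\le\Phi(n)$. For $n=1$, we also have*

$$1-H(A|E)\le\|\rho_0-\rho_1\|_1.\tag{3}$$

*Proof.* For (2), substitute $\gamma=2^{n-\ell}$ in the first term of (1). The second term contributes between $0$ and $\log e$.

For (3), let $\omega=\pi_A\otimes\rho_E$ and $x=\frac12\|\rho_0-\rho_1\|_1$. The convex function $\gamma\mapsto\operatorname{Tr}(\rho-\gamma\omega)_+$ equals $x$ at $\gamma=1$ and vanishes for $\gamma\ge2$. It is therefore at most $x(2-\gamma)$ on $[1,2]$. Also, $\operatorname{Tr}(\omega-\gamma\rho)_+\le x$. Hence (1) is at most $x\log e\,\big((2\ln2-1)+1\big)=2x$. ∎

**Lemma 2.** *For $1\le k\le n$ and $0<s\le1$,*

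$$H^{\rm opt}_k(A|E)\le\Phi(k)+\log k+1,\tag{4}$$

$$k-\Phi(k)\le\max\{0,k-H_{1+s}(A|E)\}+\frac{\log e}{s}.\tag{5}$$

*If $H_{\min}(A|E)\ge k$, then*

$$k-\Phi(k)\le3\log n+5.\tag{6}$$

*Proof.* Fix $f$, and let $\beta_f$ be the function $\beta$ for $f(A)$. Let $T_a$ be the projection onto the positive part of $\rho_a-2^{-\ell}\rho_E$. Put

$$S_z=\sum_{a:f(a)=z}T_a,\qquad T'_z=S_z(S_z+1/k)^{-1}.$$

Then $0\le T'_z\le I$ and $T'_z\le kS_z$. Operator monotonicity gives $T'_{f(a)}\ge T_a/(1+1/k)$. Using $T'$ as a test, we obtain

$$\beta_f(\ell+\log k)\ge\beta(\ell)-1/k.$$

Lemma 1 gives $H(f(A)|E)\le k-\int_0^k\beta_f(\ell)\,d\ell$, and (4) follows.

Next, let $T=\sum_a|a\rangle\langle a|\otimes T_a$, $x=\operatorname{Tr}\rho T$ and $y=\operatorname{Tr}(I\otimes\rho_E)T$. Then $x\ge2^{-\ell}y$. As in [28], data processing gives $x^{1+s}y^{-s}\le2^{-sH_{1+s}(A|E)}$ when $x>0$. Thus

$$\beta(\ell)\le\min\{1,2^{s(\ell-H_{1+s}(A|E))}\}.$$

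Integration yields (5).

For (6), put $k'=k-2\lceil\log n\rceil$. We may assume $k'\ge1$. By the leftover hash lemma [3], some function $f$ with $k'$ output bits satisfies

$$\|\rho_{f(A)E}-\pi\otimes\rho_E\|_1\le2^{(k'-H_{\min}(A|E))/2}\le1/n.$$

Hence $\beta_f\le1/(2n)$ on $[0,k']$, and Lemma 1 gives $H^{\rm opt}_k(A|E)\ge k-2\log n-4$. Now apply (4). ∎

Finally, we recall the theorem of Sutter, Fawzi and Renner [20]. For every state $\rho_{WF}$, there is a channel $\mathcal R$ from $F$ to $WF$ such that every extension $\rho_{\Gamma WF}$ has root fidelity at least $2^{-I(W:\Gamma|F)/2}$ with $\mathcal R(\rho_{\Gamma F})$. Consequently,

$$\|\rho_{\Gamma WF}-\mathcal R(\rho_{\Gamma F})\|_1\le2\sqrt{I(W:\Gamma|F)}.\tag{7}$$

It is essential for us that the same channel serves all extensions.

## 3 Formulation and hashing with a constant seed

Alice and Bob share $A$, and Eve holds $E$. Alice and Bob draw a seed $\mathbf X$ independently of $AE$, announce it, and compute a $k$-bit key $f_{\mathbf X,k}(A)$. The leaked information is

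$$I'(f_{\mathbf X,k}(A):E\mathbf X)=k-\mathrm E_{\mathbf X}H(f_{\mathbf X,k}(A)|E).$$

A partial map $\phi$ from $[b]$ to $[b]$ is called *monotone* if it is strictly increasing on its domain. It defines a linear map $T_\phi$ on $\mathbb F_2^b$ by $(T_\phi y)_{\phi(j)}=y_j$, with all other coordinates equal to zero. We require the following property of a list $\phi_1,\dots,\phi_d$ of monotone maps.

**Condition 1 ($\lambda$-mixing).** *There is a doubly stochastic $b\times b$ matrix $P$ with*

$$\big\|P-\tfrac1b\mathbf 1\mathbf 1^{T}\big\|_{\rm op}\le\lambda$$

*such that, whenever $P_{ij}>0$, we have $i=\phi_u(j)$ for some $u$.*

Bourgain and Yehudayoff [17] proved that there are absolute constants $d_0,b_0\in\mathbb N$ and $c_0>0$ with the following property. For every $b\ge b_0$, there are explicit monotone partial maps $\psi_1,\dots,\psi_{d_0}$ on $[b]$ such that

$$\Big|\bigcup_u\psi_u(S)\Big|\ge(1+c_0)|S|\qquad\text{whenever } |S|\le b/2.$$

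**Lemma 3.** *For $0<\lambda\le1/2$ and $b\ge b_0$, there is an explicit $\lambda$-mixing list whose length $d(\lambda)=\lambda^{-O(1)}$ does not depend on $b$.*

*Proof.* For $i\ne j$, let $(P_0)_{ij}$ be $1/(4d_0)$ times the number of maps among the $\psi_u^{\pm1}$ that send $j$ to $i$. Choose the diagonal so that $P_0$ is stochastic. Then $P_0$ is symmetric. Its diagonal entries are at least $1/2$, so it is positive semidefinite.

Its conductance is at least $c_0/(4d_0)$. By Cheeger's inequality, its second eigenvalue is at most $1-c_0^2/(32d_0^2)$. Take $P=P_0^g$ with $g=O(\log(1/\lambda))$. The support of $P$ is covered by the $(2d_0+1)^g$ compositions of length $g$ of the identity and the maps $\psi_u^{\pm1}$. All of these compositions are monotone. ∎

We now define the ensemble. Given $\varepsilon\in(0,1)$, choose the following constants in order:

$$
\begin{gathered}
\delta=\frac{\varepsilon}{40},\qquad \theta=\frac{\delta^6}{16},\qquad r=\Big\lceil\frac1{\delta\theta}\Big\rceil,\qquad\lambda=\frac{\delta}{2r},\qquad d=d(\lambda),\\
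t=\Big\lceil\frac{6d}{\lambda^4}\Big\rceil,\qquad q=t+2r,\qquad\nu=\Big\lceil\frac q\delta\Big\rceil,\qquad m=\Big\lceil\frac{\nu q}{\delta}\Big\rceil,\qquad n_0=mb_0 .
\end{gathered}\tag{8}
$$

All the integers in (8) are bounded by a polynomial in $1/\varepsilon$.

For $n\ge n_0$, put $b=\lceil n/m\rceil$. Pad $A$ with zeros to length $N=mb\le2n$, and cut it into blocks $A_1,\dots,A_m\in\mathbb F_2^b$. Let $\phi_1,\dots,\phi_d$ be the list of Lemma 3. A *random row* is the linear function

$$K=T_{\phi_{u_1}}A_{\mu_1}+\cdots+T_{\phi_{u_t}}A_{\mu_t}\in\mathbb F_2^b,\tag{9}$$

where the pairs $(u_v,\mu_v)$ are independent and uniform on $[d]\times[m]$.

The seed $\mathbf X$ specifies $m$ independent random rows $K_1,\dots,K_m$. The key $f_{\mathbf X,k}(A)$ consists of the first $k$ bits of $(K_1,\dots,K_m)$. Thus the seed is uniform on a set of size

$$D_\varepsilon=(dm)^{mt}=2^{\mathrm{poly}(1/\varepsilon)},$$

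and each key bit is the parity of at most $t$ input bits.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $n\ge n_0$. For every classical–quantum state $\rho_{AE}$ and every $1\le k\le n$,*

$$\mathrm E_{\mathbf X}H(f_{\mathbf X,k}(A)|E)\ \ge\ \Phi(k)-\frac{\varepsilon n}2\ \ge\ H^{\rm opt}_k(A|E)-\varepsilon n .\tag{10}$$

No function exceeds $H_k^{\rm opt}$. By Markov's inequality, for each state and each $k$, all but a fraction $\sqrt\varepsilon$ of the seeds are therefore within $\sqrt\varepsilon\,n$ of the optimum.

Let $H^\eta_{\min}$ denote the min-entropy smoothed over purified distance $\eta$.

**Corollary 1.** *Under the assumptions of Theorem 1, for $0<s\le1$,*

$$I'(f_{\mathbf X,k}(A):E\mathbf X)\le\max\{0,k-H_{1+s}(A|E)\}+\frac{\log e}s+\frac{\varepsilon n}2.\tag{11}$$

*If $H_{\min}(A|E)\ge k$, the left side is at most $\varepsilon n$. In that case, for $0<\eta<1$,*

$$H^{\sqrt\eta}_{\min}(f_{\mathbf X,k}(A)|E\mathbf X)\ge k-\frac{\varepsilon n+1}{\eta}-\log\frac1{1-\eta}.\tag{12}$$

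*Proof.* The first two assertions follow from (10), (5) and (6). Here $3\log n+5\le\varepsilon n/2$ because $n\ge\delta^{-8}$.

By the quantum substate theorem [29], for states $\tau,\omega$ there is a state $\tau'$ whose squared fidelity with $\tau$ is at least $1-\eta$ and which satisfies

$$\tau'\le(1-\eta)^{-1}2^{(D(\tau\|\omega)+1)/\eta}\,\omega.$$

Apply it to the actual state of the key, $E$ and $\mathbf X$, with $\omega=\pi\otimes\rho_{E\mathbf X}$. ∎

Inequality (12) gives a strong quantum-proof condenser. For any fixed positive min-entropy rate and any fixed error, a constant seed raises the rate arbitrarily close to one. The output retains an arbitrarily large fraction of the guaranteed entropy.

## 4 Comparison with existing methods

Hayashi [4, Theorem 3] obtains from universal$_2$ hashing a function with

$$I'(f(A):E)\le\max\{0,k-H_{1+s}(A|E)\}+\frac1s+\log v,$$

where $v$ is the number of distinct eigenvalues of $\rho_E$. His Toeplitz ensemble uses $n-1$ seed bits. Inequality (11) has the same leading term with a seed length independent of $n$, at the price of $\varepsilon n/2$. Letting $\varepsilon$ decrease slowly, any seed budget that tends to infinity attains the optimal equivocation up to $o(n)$, uniformly over all states.

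The extractors of [6, 7, 8] give a key that is close to ideal in trace distance. Theorem 1 does not give this composable guarantee. By [9], no seed of constant length can give it at a fixed entropy rate below one.

The classical constant-seed condensers of [10, 11, 12] rest on sum-product and incidence theorems. The construction closest to ours is the linear somewhere condenser of Li and Zhong [13]. It is built from dimension expanders, and its analysis for general classical sources uses the polynomial Freiman–Ruzsa theorem [14]. Our proof uses no such inverse theorem. To our knowledge, no constant-seed condenser from an arbitrary constant rate to a rate near one was previously known to be quantum-proof.

Some dependence of the seed on $\varepsilon$ is necessary. Consider any ensemble of $D$ functions with $k=\lfloor n/2\rfloor$ output bits. Its most probable function is constant on some set of $2^k$ strings. If $A$ is uniform on that set and $E$ is trivial, then $H_k^{\rm opt}=k$, while the average equivocation is at most $k(1-1/D)$. Thus $\log(1/\varepsilon)-O(1)$ seed bits are needed.

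## 5 Equivocation rate without a seed

For $M$ i.i.d. copies and key rate $R$, no function has equivocation above $M\min\{R,H(A|E)\}$. This value is attained to first order as $M\to\infty$ for each fixed state [4]. Theorem 1 gives a uniform version. One linear function serves all states, and the number of copies needed does not depend on the size of a copy.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is $M_0=2^{\mathrm{poly}(1/\varepsilon)}$ with the following property. For all $n\ge1$, $M\ge M_0$ and $R\in[0,n]$, there is an explicit linear map $g:\mathbb F_2^{nM}\to\mathbb F_2^{\lfloor MR\rfloor}$ such that every classical–quantum state $\rho_{AE}$ with $A\in\mathbb F_2^n$ satisfies*

$$\frac1MH(g(A^M)|E^M)_{\rho^{\otimes M}}\ge\min\{R,H(A|E)_\rho\}-\varepsilon n.$$

*Proof.* By [30, Lemma 8],

$$H_{1+s}(A|E)\ge H(A|E)-4s(\log\Upsilon)^2\qquad\text{for }0<s<\frac{\log3}{4\log\Upsilon},$$

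where $\Upsilon\le2^{n/2}+2\le2^{2n}$ when $A$ is classical. Put

$$M_1=\max\{n_0,\lceil(60/\varepsilon)^2\rceil\},\qquad s=\frac1{8n\sqrt{M_1}},\qquad k=\lfloor M_1R\rfloor.$$

Apply (11) to $\rho^{\otimes M_1}$. Since $H_{1+s}$ is additive, the equivocation averaged over the $D_\varepsilon$ seeds is at least

$$M_1\min\{R,H(A|E)\}-15n\sqrt{M_1}-\tfrac12\varepsilon nM_1
\ \ge\ M_1\big(\min\{R,H(A|E)\}-\tfrac34\varepsilon n\big).$$

This also holds trivially when $k=0$.

Divide the copies into batches, each consisting of $D_\varepsilon$ groups of $M_1$ copies. Within a batch, use each seed value on exactly one group. The groups are independent and have the same state, so their equivocations add up to $D_\varepsilon$ times the average above.

Discard the fewer than $D_\varepsilon M_1$ remaining copies, and pad the output with zeros. This costs at most $\varepsilon nM/4$ when $M\ge4D_\varepsilon M_1/\varepsilon$. ∎

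## 6 Decoupling

We now replace $A$ by a system $Q$ of $n$ qubits. The decoupling theorem [31] says that, after a random unitary, about $(n+H_{\min}(Q|E))/2$ qubits are completely mixed and independent of $E$. A constant number of Clifford unitaries attains this rate in normalized relative entropy.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is $D=2^{\mathrm{poly}(1/\varepsilon)}$ with the following property. For all sufficiently large $n$ and all $1\le k\le n$, there are explicit Clifford unitaries $U_1,\dots,U_D$ on $Q$ such that every state $\rho_{QE}$ with $H_{\min}(Q|E)\ge2k-n$ satisfies*

$$\frac1D\sum_{x=1}^D D\big(\operatorname{Tr}_{>k}U_x\rho_{QE}U_x^\dagger\,\big\|\,\pi\otimes\rho_E\big)\le\varepsilon n.$$

*Here $\operatorname{Tr}_{>k}$ removes the last $n-k$ qubits of $Q$.*

For example, take $E$ trivial, $n$ even and $k=n/2$. Then one fixed list of $D$ Clifford unitaries gives every pure state an average entanglement entropy of at least $(1/2-\varepsilon)n$ across the middle cut.

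## 7 Conclusion

A constant number of sparse linear functions attains the optimal equivocation against every quantum attacker, on average and up to $\varepsilon$ per input bit. The ensemble is the same for all states and all key lengths. It also gives quantum-proof condensers, seedless hashing of i.i.d. blocks, and decoupling, with the same kind of loss.

The dependence on the accuracy remains open. Our seed has $\mathrm{poly}(1/\varepsilon)$ bits, with a large exponent inherited from the monotone expander. The lower bound in Section 4 is only $\log(1/\varepsilon)-O(1)$.

## Appendix A: Proof of Theorem 1

We work with the padded string of length $N=mb$. Padding does not change $\beta$. We write $A_{\mu,j}$ for bit $j$ of block $\mu$, and $A_{\mu,<j}$ for the preceding bits of that block.

An operator on $AE$ is *controlled by* a function $V$ of $A$ if it has the form $\sum_a|a\rangle\langle a|\otimes O_{V(a)}$. Suppose that Eve guesses a bit $W=W(A)$ by applying a measurement $\{M_0^v,M_1^v\}$ to $E$ when $V=v$. The *error operator* of this predictor is

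$$\sum_a|a\rangle\langle a|\otimes M^{V(a)}_{W(a)+1},$$

where bits are added modulo 2. It lies between $0$ and $I$. Its expectation in any classical–quantum state is the error probability in that state.

We need four lemmas. The first is a quantum form of the following fact: if a bit $W$ is independent of both $U$ and $U+W$, then either $U$ is uniform or $W$ is constant.

**Lemma 4.** *Let $W$ and $V$ be functions of $A$, with $W$ a bit. There is a predictor of $W$ from $VE$, depending only on $\rho_{WVE}$, whose error operator $B$ has the following property. For all functions $U,\Gamma$ of $A$, with $U$ a bit, and every contraction $O$ controlled by $(\Gamma,V)$,*

$$\big|\operatorname{Tr}(-1)^UOB\rho\big|\le(2\gamma)^{1/4},$$

*where*

$$\gamma=I(W:U,\Gamma|VE)+I(W:U+W,\Gamma|VE).$$

*Proof.* Take the channel $\mathcal R$ of (7) for $F=VE$. We may dephase its input register $V$ and its output register $W$ without affecting (7). It then has the form $\sum_w|w\rangle\langle w|\otimes\mathcal R_w$, where the maps $\mathcal R_w$ are completely positive and their sum preserves the trace. The operators $M_w=\mathcal R_w^\dagger(I)$ form a measurement that is block diagonal in $V$. This is the predictor.

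Define Hermitian operators on $\Gamma VE$ by

$$\Delta_w=\sum_u(-1)^u\langle u,w|\rho_{UW\Gamma VE}|u,w\rangle .$$

They satisfy $\sum_w\|\Delta_w\|_1\le1$. Write $\gamma=\gamma_1+\gamma_2$ for the two terms in the statement. Apply (7) first to the extension by $(U,\Gamma)$ and then to the extension by $(U+W,\Gamma)$. Taking signed sums over the value of $U$, respectively $U+W$, gives

$$
\begin{aligned}
\sum_w\|\mathcal R_w(\Delta_0+\Delta_1)-\Delta_w\|_1&\le2\sqrt{\gamma_1},\\
\sum_w\|\mathcal R_w(\Delta_0-\Delta_1)-(-1)^w\Delta_w\|_1&\le2\sqrt{\gamma_2}.
\end{aligned}
$$

Since $2\Delta_w=(\Delta_0+\Delta_1)+(-1)^w(\Delta_0-\Delta_1)$, it follows that

$$\sum_w\|\mathcal R_w(\Delta_w)-\Delta_w\|_1\le\sqrt{\gamma_1}+\sqrt{\gamma_2}\le\sqrt{2\gamma}.$$

On the other hand, splitting $\Delta_w$ into its positive and negative parts gives

$$\|\mathcal R_w(\Delta_w)\|_1\le\operatorname{Tr}M_w|\Delta_w|=\|\Delta_w\|_1-\operatorname{Tr}M_{w+1}|\Delta_w|.$$

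Hence $\sum_w\operatorname{Tr}M_{w+1}|\Delta_w|\le\sqrt{2\gamma}$.

The trace in the statement equals $\sum_w\operatorname{Tr}OM_{w+1}\Delta_w$. By the Cauchy–Schwarz inequality, its absolute value is at most

$$\sum_w\|M_{w+1}\Delta_w\|_1\le\Big(\sum_w\operatorname{Tr}M_{w+1}^2|\Delta_w|\Big)^{1/2}\Big(\sum_w\|\Delta_w\|_1\Big)^{1/2}\le(2\gamma)^{1/4}.\qquad∎$$

The second lemma bounds the weight of the part of the state on which almost all bits can be predicted.

**Lemma 5.** *Let $C$ be a function of $A$ with $c$ output bits. For each $(\mu,j)$, let $B_{\mu,j}$ be the error operator of any predictor of $A_{\mu,j}$ from $A_{\mu,<j}CE$. Put $B=\frac1N\sum_{\mu,j}B_{\mu,j}$. Then*

$$\operatorname{Tr}(I-B)^{2r}\rho\le\beta(c+2\delta N)+4\delta .$$

*Proof.* Let $\Pi$ be the spectral projection of $B$ for $[0,\theta]$, and let $p=\operatorname{Tr}\Pi\rho$. The left side is at most $p+e^{-2r\theta}\le p+\delta$. We may assume $p>0$.

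Since $B$ is block diagonal in $A$, the state $\tau=\Pi\rho\Pi/p$ is classical–quantum. It satisfies $\operatorname{Tr}\tau B\le\theta$. Let $h_2$ be the binary entropy. The chain rule, data processing, Fano's inequality and concavity give

$$H(A|CE)_\tau\le\sum_{\mu,j}h_2(\operatorname{Tr}\tau B_{\mu,j})\le Nh_2(\theta)\le2N\sqrt\theta=\frac{\delta^3N}2.$$

Define

$$\sigma_{CE}=\tfrac12(\tau_{CE}+\pi_C\otimes\rho_E),\qquad\beta'(\ell)=\operatorname{Tr}(\tau_{ACE}-2^{-\ell}I\otimes\sigma_{CE})_+ .$$

We have $\tau_{ACE}\le2I\otimes\sigma_{CE}$, so $\beta'(\ell)=0$ for $\ell\le-1$. By (2),

$$H(A|CE)_\tau\ge N-D(\tau_{ACE}\|\pi_A\otimes\sigma_{CE})\ge\delta N\big(1-\beta'(\delta N)\big)-3 .$$

Since $N\ge6/\delta^3$, we obtain $\beta'(\delta N)\ge1-\delta^2$.

Take the projection onto the positive part of $\tau_{ACE}-2^{-\delta N}I\otimes\sigma_{CE}$. Its blocks at $(a,C(a))$ define a projection $T$ on $AE$. Because $\sigma_{CE}\ge2^{-c-1}I_C\otimes\rho_E$, this projection satisfies

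$$\operatorname{Tr}\tau T\ge1-\delta^2,\qquad\operatorname{Tr}(I\otimes\rho_E)T\le2^{c+1+\delta N}.$$

In the Hilbert–Schmidt inner product,

$$p=\langle\Pi\rho^{1/2},T\rho^{1/2}\rangle+\langle(I-T)\Pi\rho^{1/2},\rho^{1/2}\rangle\le\sqrt{p\operatorname{Tr}\rho T}+\delta\sqrt p .$$

Therefore $\operatorname{Tr}\rho T\ge p-2\delta$. Using $T$ as a test for $\beta$ gives

$$\beta(c+2\delta N)\ge p-2\delta-2^{1-\delta N}\ge p-3\delta.\qquad∎$$

A *random block* means $A_\mu$ for a uniform index $\mu\in[m]$. The indices of different random blocks are independent. Entropies are evaluated for fixed indices and fixed maps, and $\mathrm E$ then averages over these choices.

**Lemma 6.** *For every function $C_0$ of $A$, there is a function $C$, consisting of $C_0$ and at most $\nu q$ fixed blocks, such that random blocks $Y_0,\dots,Y_q$ satisfy*

$$\mathrm E\,I(Y_0:Y_1\dots Y_q|CE)\le b/\nu .\tag{13}$$

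*Proof.* The sequence $g(x)=\mathrm E\,H(Y_0|Y_1\dots Y_xC_0E)$ is nonincreasing and lies in $[0,b]$. Hence $g(x)-g(x+q)\le b/\nu$ for some $x\in\{0,q,\dots,(\nu-1)q\}$. This difference is the left side of (13), averaged over the choice of $x$ blocks to be included in $C$. Some choice does no worse than the average. ∎

The last lemma is the main step. It shows that a row is nearly uniform, except for the weight on which Eve already knows nearly all of $A$.

**Lemma 7.** *Let $C_0$ be a fixed function of $A$ with $c$ output bits. A random row $K$ satisfies*

$$\mathrm E\,H(K|C_0E)\ge b\big(1-\beta(c+3\delta N)-7\delta\big).$$

*Proof.* Choose $C$ by Lemma 6, and put $F=CE$. Then $C$ has at most $c+\nu qb\le c+\delta N$ bits.

*Step 1: a partial sum whose entropy has stopped growing.* Let $K^{[v]}$ be the sum of the first $v$ terms of (9). Let $\mathbf Z=(Z_1,\dots,Z_{2r})$ be further random blocks, and put

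$$e_v=\mathrm E\,H(K^{[v]}|\mathbf ZF).$$

Let $Y$ be another random block, and let $T=T_{\phi_u}$ with $u$ uniform. Given $Y$, the variables $K^{[v]}$ and $K^{[v]}+TY$ determine each other. Therefore

$$e_{v+1}-e_v=\mathrm E\,I(Y:K^{[v]}+TY,\mathbf Z|F)-\mathrm E\,I(Y:K^{[v]},\mathbf Z|F).$$

The subtracted term is at most $b/\nu$ by (13), because $(K^{[v]},\mathbf Z)$ is a function of at most $q$ other random blocks. In particular, $e_{v+1}\ge e_v-b/\nu$ for every $v<t$.

Since $e_0=0$ and $e_t\le b$, some $v<t$ has $e_{v+1}-e_v\le b/t$. Fix this $v$, and write $L=K^{[v]}$. As $\nu\ge t$, we obtain

$$\mathrm E\big[I(Y:L,\mathbf Z|F)+I(Y:L+TY,\mathbf Z|F)\big]\le\frac bt+\frac{2b}\nu\le\frac{3b}t.\tag{14}$$

The chain rule over $Z_1,\dots,Z_{2r}$ and (13) also give $\mathrm E\,I(L:\mathbf Z|F)\le2rb/\nu$. Hence

$$\mathrm E\,H(K|C_0E)\ge e_t\ge\mathrm E\,H(L|F)-\frac{qb}{\nu}\ge\mathrm E\,H(L|F)-\delta b.\tag{15}$$

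*Step 2: passage to pairs of bits.* Write $L_i$ and $Y_j$ for the bits of $L$ and $Y$. Define

$$\gamma_{ij}=I(Y_j:L_i,L_{<i},\mathbf Z\,|\,Y_{<j}F)+I(Y_j:L_i+Y_j,L_{<i},\mathbf Z\,|\,Y_{<j}F).$$

These numbers do not depend on $T$.

Suppose that $T=T_\phi$ and $i=\phi(j)$. Since $\phi$ is monotone, $(TY)_{<i}$ is a function of $Y_{<j}$. Thus, given $Y_{<j}$, the string $L+TY$ determines both $L_{<i}$ and $L_i+Y_j$. The chain rule over the bits of $Y$ now yields

$$\sum_{j\in\operatorname{dom}\phi}\gamma_{\phi(j)j}\le I(Y:L,\mathbf Z|F)+I(Y:L+T_\phi Y,\mathbf Z|F).$$

Sum this over the $d$ maps. Their graphs cover the support of $P$, and $P_{ij}\le1$. By (14) and (8),

$$\mathrm E\,\frac1b\sum_{i,j}P_{ij}\gamma_{ij}\le\frac{3d}t\le\frac{\lambda^4}2.\tag{16}$$

*Step 3: the operators.* For each $(\mu,j)$, let $B_{\mu,j}$ be the error operator of Lemma 4 for $W=A_{\mu,j}$ and $V=(A_{\mu,<j},C)$. These operators do not depend on $L$ or $\mathbf Z$. Put

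$$B=\frac1N\sum_{\mu,j}B_{\mu,j},\qquad\Lambda_\mu=I-\frac1b\sum_jB_{\mu,j},\qquad\Lambda=I-B=\frac1m\sum_\mu\Lambda_\mu .$$

Each $\Lambda_\mu$ is a contraction controlled by $(A_\mu,C)$.

By (3) and the dual formula for the trace norm, there is a Hermitian contraction $O_i$, controlled by $(L_{<i},C)$, such that $S_i=(-1)^{L_i}O_i$ satisfies

$$\operatorname{Tr}S_i\rho\ge1-H(L_i|L_{<i}F).$$

The average $S=\frac1b\sum_iS_i$ is a Hermitian contraction, and

$$\operatorname{Tr}S\rho\ge1-H(L|F)/b.\tag{17}$$

*Step 4: expander mixing.* We claim that

$$\mathrm E\,\big|\operatorname{Tr}\Lambda^xS\Lambda^yB\rho\big|\le2\lambda\qquad\text{for all integers }0\le x,y\le r.\tag{18}$$

Fix $L$ and $Y=A_\mu$, and set

$$c_{ij}=\operatorname{Tr}\Lambda^xS_i\Lambda^yB_{\mu,j}\rho=\big\langle\Lambda^yS_i\Lambda^x\rho^{1/2},\ B_{\mu,j}\rho^{1/2}\big\rangle .$$

The first vector does not depend on $j$, and the second does not depend on $i$. Both have Hilbert–Schmidt norm at most one. Condition 1 therefore gives

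$$\Big|\frac1{b^2}\sum_{i,j}c_{ij}\Big|\le\lambda+\frac1b\sum_{i,j}P_{ij}|c_{ij}|.\tag{19}$$

Expand each factor $\Lambda$ as the average of the $\Lambda_{\mu'}$, using an independent index for each factor. There are at most $2r$ factors, so we may use the indices of $\mathbf Z$. This writes $\Lambda^xO_i\Lambda^y$ as an average of contractions controlled by $(L_{<i},\mathbf Z,C)$. The sign $(-1)^{L_i}$ commutes with all of these operators.

Lemma 4, with $U=L_i$ and $\Gamma=(L_{<i},\mathbf Z)$, now gives

$$|c_{ij}|\le\mathrm E_{\mathbf Z}(2\gamma_{ij})^{1/4}.$$

Average (19) over $\mu$ and $L$. The numbers $P_{ij}/b$ form a probability distribution. By Jensen's inequality and (16), the last term of (19) has average at most $\lambda$. This proves (18).

*Step 5: conclusion.* We have

$$\rho-\Lambda^r\rho\Lambda^r=\sum_{y=0}^{r-1}\big(\Lambda^yB\rho+\Lambda^r\rho B\Lambda^y\big).$$

Multiply by $S$ and take the trace. Each of the $2r$ terms has the form in (18), or is the complex conjugate of such a term. Hence, by Lemma 5,

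$$\mathrm E\operatorname{Tr}S\rho\le\operatorname{Tr}\Lambda^{2r}\rho+4r\lambda\le\beta(c+3\delta N)+6\delta .$$

Together with (17) and (15), this proves the lemma. ∎

*Proof of Theorem 1.* Let $v=\lfloor k/b\rfloor$. The choice of row $K_{x+1}$ is independent of the choices of the earlier rows. We may therefore apply Lemma 7 with $C_0=(K_1,\dots,K_x)$. The chain rule gives

$$
\begin{aligned}
\mathrm E_{\mathbf X}H(f_{\mathbf X,k}(A)|E)
&\ge\sum_{x=0}^{v-1}b\big(1-\beta(xb+3\delta N)-7\delta\big)\\
&\ge\int_{3\delta N}^{vb+3\delta N}\big(1-\beta(\ell)\big)\,d\ell-7\delta N\\
&\ge\Phi(k)-10\delta N .
\end{aligned}\tag{20}
$$

The second line uses the monotonicity of $\beta$. The third uses $b\le\delta N$, which implies $vb+3\delta N\ge k$.

Since $10\delta N\le\varepsilon n/2$, this is the first inequality of (10). The second follows from (4), because $n\ge\delta^{-8}$ implies $\log n+1\le\varepsilon n/2$. ∎

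## Appendix B: Proof of Theorem 3

Use the ensemble of Section 3 with accuracy $\varepsilon/4$ and input length $2n$. Thus $\delta=\varepsilon/160$ and $N\le4n$. Let $W_a$, $a\in\mathbb F_2^{2n}$, be the Pauli operators, and let $\omega$ be the symplectic form describing their commutation.

Let $A$ be uniform on $\mathbb F_2^{2n}$. When $A=a$, give the attacker both $Q$ and $E$ in the state $W_a\rho_{QE}W_a^\dagger$. If $\rho_{QE}\le2^{-h}I\otimes\sigma$, the resulting classical–quantum state is at most $2^{-n-h}I_A\otimes\pi_Q\otimes\sigma$. Hence $H_{\min}(A|QE)\ge2k$. By (20) and (6),

$$\mathrm E\,I(f_{\mathbf X,2k}(A):QE)\le10\delta N+3\log(2n)+5.\tag{21}$$

Each output bit has the form $\omega(z,A)$ for a unique $z$. Let $S_u$ be the span of the vectors $z$ belonging to the first $u$ rows. Define

$$\operatorname{rad}S_u=S_u\cap S_u^\perp,\qquad 2a_u=\dim S_u-\dim\operatorname{rad}S_u.$$

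Then $S_u$ contains $a_u$ hyperbolic pairs. Put $v=\lfloor2k/b\rfloor$, so that $a_v\le k$. We first show that $a_v$ is close to $k$ on average.

Let $\varrho_u$ be the rank of row $u+1$ restricted to $\operatorname{rad}S_u$. Pairing $\varrho_u$ vectors of this radical with new vectors gives

$$a_{u+1}\ge a_u+\varrho_u.$$

Call $u$ *large* if $\dim\operatorname{rad}S_u\ge3\delta N$. For large $u$, the uniform distribution on $\operatorname{rad}S_u$, without side information, has $\beta(3\delta N)=0$. The entropy of row $u+1$ for this distribution is $\varrho_u$. Conditionally on the earlier rows, Lemma 7 therefore gives

$$\mathrm E(b-\varrho_u)\le7\delta b.$$

Also, (20) for the uniform distribution on $\mathbb F_2^{2n}$ gives $\mathrm E(vb-\dim S_v)\le10\delta N$.

Put $w_u=ub-2a_u$. Then $w_{u+1}-w_u\le b-2\varrho_u$, which is at most both $b$ and $2(b-\varrho_u)$. Let $u_0\le v$ be the last index that is not large; it exists because $0$ is not large. Since $ub-\dim S_u$ is nondecreasing,

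$$w_{u_0}\le3\delta N+(vb-\dim S_v).$$

Consequently,

$$w_v\le3\delta N+(vb-\dim S_v)+b+2\sum_{u<v,\ u\text{ large}}(b-\varrho_u).$$

Taking expectations gives $\mathrm E\,w_v\le28\delta N$. Hence

$$\mathrm E\,2(k-a_v)\le29\delta N.\tag{22}$$

Extend the $a_v$ hyperbolic pairs of $S_v$ to a symplectic basis by Gaussian elimination. This defines a Clifford unitary $U_{\mathbf X}$ that sends these pairs to the Pauli operators of the first $a_v$ qubits.

Given that the first $v$ rows vanish, the attacker's state is

$$\tau=\frac1{|S_v^\perp|}\sum_{a\in S_v^\perp}W_a\rho_{QE}W_a^\dagger .$$

Her states for the other possible values are Pauli conjugates of $\tau$, and their average is $\pi_Q\otimes\rho_E$. Thus

$$D(\tau\|\pi_Q\otimes\rho_E)=I(K_1\dots K_v:QE)\le I(f_{\mathbf X,2k}(A):QE).$$

For $a\in S_v^\perp$, the operator $U_{\mathbf X}W_aU_{\mathbf X}^\dagger$ acts trivially on the first $a_v$ qubits. Therefore $U_{\mathbf X}\tau U_{\mathbf X}^\dagger$ and $U_{\mathbf X}\rho_{QE}U_{\mathbf X}^\dagger$ have the same marginal on these qubits and $E$. By data processing, the relative entropy of this marginal from $\pi\otimes\rho_E$ is at most $I(f_{\mathbf X,2k}(A):QE)$.

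Keeping one more qubit raises this relative entropy by at most 2, because the conditional entropy of a qubit is at least $-1$. By (21) and (22), the average in Theorem 3 is at most

$$39\delta N+3\log(2n)+5\le160\,\delta n=\varepsilon n.\qquad∎$$
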